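\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\rd}{\mathbb{R}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\divg}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{On a sharp maximal inequality and the optimal Sobolev regularity for almost everywhere flows of SDEs with divergence-free drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
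We prove optimal versions of two theorems of Liu and Xi. First, for continuous processes with conditional increment control and uniform exponential marginal decay, we find the largest possible tail of the supremum up to a constant factor. Second, we consider $dX_t=b(t,X_t)dt+dB_t$ in dimension $d\ge3$. For $1\le l\le\infty$, $1\le p<\infty$ and $0\le s\le1$, we prove that every divergence-free $b\in L^l(0,T;W^{s,p}(\rd))$ has a unique adapted almost everywhere stochastic flow if and only if $s\ge 2/\min(l,p)-1$. The theorem of Liu and Xi requires $s=1$. The positive part holds in all dimensions, for drifts with bounded divergence, and under a weaker condition of Besov type. It rests on an entropy estimate for pairs of trajectories.

\medskip
\textit{MSC2020 subject classifications: 60H10, 60E15, 60H50}
\end{abstract}

\section{Introduction}

We work on a filtered probability space $(\Omega,\F,\{\F_t\},\PP)$ with the usual conditions, and on a finite time interval $[0,T]$. Liu and Xi \cite{LX} estimated the supremum $X^*=\sup_{t\le T}|X_t|$ for the following class of processes, and used their estimate to construct flows for SDEs with singular drift. Our aim is to find the optimal form of both results.

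\begin{defn}
Let $p>1$, $0<h\le1$ and $ph>1$. A continuous adapted $\rd$-valued process with $X_t\in L^p$ for all $t$ has \emph{conditional increment control} with constant $A$ if
\begin{equation}\label{eq:cic}
\E\left|\E(X_t|\F_s)-X_s\right|^p\le A|t-s|^{ph},\qquad 0\le s<t\le T.
\end{equation}
\end{defn}

Our maximal inequality involves only the part of the margins above a given level.

\begin{thm}\label{thm:max}
Assume \eqref{eq:cic} and put $\theta=1/(ph)$. For $\lambda\ge0$ and $\eps>0$ let $\mu=\eps^{-1}\sup_t\E(|X_t|-\lambda)_+$. Then
\[
\PP(X^*\ge\lambda+2\eps)\le\mu+C_{p,h}A^{\theta}T\eps^{-1/h}\mu^{1-\theta}.
\]
\end{thm}

Suppose also that
\begin{equation}\label{eq:marg}
\PP(|X_t|\ge\lambda)\le C_2\exp(-C_1\lambda^\alpha),\qquad\lambda>0,\ t\in[0,T].
\end{equation}
By \cite[Theorem 2.4]{LX}, the tail of $X^*$ is then at most $C\lambda^{-1/h}\exp[-2^{-\alpha-2}C_1(1-\theta)\lambda^\alpha]$ for large $\lambda$. See \cite{Liu} for an earlier version and \cite{KS} for a survey of related inequalities. In Theorem \ref{thm:tail} we show that the worst possible tail has exact order $\lambda^{(\alpha-1)/h}\exp[-C_1(1-\theta)\lambda^\alpha]$.

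Most of the paper concerns the equation
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)dt+dB_t,
\end{equation}
where $B$ is an $\{\F_t\}$-Brownian motion in $\rd$. We write $L^l_tE$ for $L^l(0,T;E)$. An almost everywhere stochastic flow is a measurable family of adapted solutions, indexed by almost every starting point, which compresses Lebesgue measure by at most a constant factor (Definition \ref{def:flow}). In \cite[Theorem 3.8]{LX} a unique flow is obtained for $d\ge3$ and divergence-free $b\in L^1_tW^{1,p}$ such that
\begin{equation}\label{eq:LXint}
b\in L^{l_0}_tL^{q_0}\quad\text{with}\quad 2/l_0+d/q_0\in[1,2).
\end{equation}
Our main result says exactly how much of the derivative is needed. Here $W^{s,p}$ is the Sobolev--Slobodeckij space on $\rd$, and $W^{0,p}=L^p$.

\begin{thm}\label{thm:main}
Let $d\ge3$, $1\le l\le\infty$, $1\le p<\infty$ and $0\le s\le1$. If
\begin{equation}\label{eq:threshold}
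s\ge\frac{2}{\min(l,p)}-1,
\end{equation}
then \eqref{eq:sde} has a unique almost everywhere stochastic flow for every $b\in L^l_tW^{s,p}$ with $\divg b\in L^1_tL^\infty$. If \eqref{eq:threshold} fails, there is a compactly supported divergence-free $b\in L^l_tW^{s,p}$ for which no such flow exists.
\end{thm}

The threshold does not depend on $d$. For instance, $b\in L^{3/2}_tW^{1/3,3/2}$ is always enough. Such a drift need not have a weak gradient, as the DiPerna--Lions theory requires, and it need not be locally square integrable, as arguments based on Girsanov's theorem require. The positive part follows from Theorem \ref{thm:flow}, which holds in every dimension. There the drift has bounded divergence and is a finite sum of fields in $L^1_tW^{1,p}$ and of fields $v\in L^r_tL^p$ with
\[
\|v(\cdot,\cdot+z)-v\|_{L^r_tL^p}=o(|z|^{2/r-1}),\qquad 1<r\le2,\quad r\le p<\infty.
\]
For $r<2$ and $d\ge2$, the $o$ cannot be replaced by $O$ (Proposition \ref{prop:time}). We use \eqref{eq:LXint} only to recover the moment bounds of \cite{LX}.

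There are two established routes to strong solutions of \eqref{eq:sde}. The first adapts the work of DiPerna and Lions \cite{DL}, Ambrosio \cite{Amb} and Crippa and De Lellis \cite{CDL} to SDEs; see Zhang \cite{Zha}, Champagnat and Jabin \cite{CJ}, Zhao \cite{Zhao} and Galeati \cite{Gal}. It allows low integrability, but in several dimensions it needs a full derivative of the drift. The second uses the regularizing effect of the noise and treats every starting point. It includes the results of Krylov and R\"ockner \cite{KR} for $2/l+d/p<1$, those of R\"ockner and Zhao \cite{RZ} and Luo and Zhao \cite{LZ} for critical drifts, and that of Galeati and Gerencs\'er \cite{GG} for $L^l_tC^s$ with $1<l\le2$ and $s>2/l-1$; see also \cite{WHY}. These results concern subcritical or critical drifts, which on the scale $L^l_tW^{s,p}$ means $s\ge2/l-1+d/p$. For supercritical divergence-free drifts without a derivative, weak solutions and their laws are studied in \cite{ZZ,HZ,GP}. Bounded solutions of the Fokker--Planck equation are known to be unique for divergence-free $b\in L^2_tL^2$; see \cite{BCC}. In the negative direction, divergence-free drifts with no strong solution were found by Hess-Childs and Rowan \cite{HR} in $L^\infty_tC^{-\eps}\cap L^1_tC^0$, and by Luo and Zhao \cite{LZ}, for one starting point, in $L^\infty_tL^d$. Our uniqueness statement concerns solutions with bounded densities. Without such a restriction, uniqueness in law can fail for supercritical divergence-free drifts \cite{LR}. We do not treat the $L^1_tBV$ drifts of \cite{Amb}.

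As in \cite{CDL,Zha,LX}, we estimate $\E\log(1+|X_t-Y_t|^2/\delta^2)$ for two solutions driven by the same noise. The noise cancels in $X-Y$, but it still smooths the joint density of $(X,Y)$ along the diagonal. If the starting points are spread at distance $\delta$, the Fisher information in that direction has time integral $O(\log\frac1\delta)$. After an integration by parts, a square integrable part of the drift therefore costs only $O(\sqrt{\log(1/\delta)})$. We combine this with a splitting of each frequency block of $b$ at the height given by Brownian scaling. The link between a degenerate Fisher information and the separation of trajectories is inspired by the identity of Bedrossian, Blumenthal and Punshon-Smith \cite{BBP}, which is used there and in \cite{LZ} to bound Lyapunov exponents from below. Section 2 proves the maximal inequality and the tail estimate. Section 3, which is independent of it, proves Theorem \ref{thm:main}.

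\section{Maximal inequality}

\subsection{A weak type maximal inequality}

We use the following consequence of \eqref{eq:cic}, proved in \cite[Lemma 2.1]{LX}: for $0\le s_0<t_0\le T$,
\begin{equation}\label{eq:LXlemma}
\E\sup_{s_0\le t\le t_0}|\E(X_{t_0}|\F_t)-X_t|^p\le C'_{p,h}A(t_0-s_0)^{ph}.
\end{equation}
The subdivision of time below also comes from \cite{LX}. The gain comes from truncating the martingale at the level $\lambda$ and leaving $\eps$ free.

\begin{proof}[Proof of Theorem \ref{thm:max}]
Cut $[0,T]$ into $N$ equal intervals. Let $I$ be one of them, with right endpoint $t_0$, and put $M_t=\E(X_{t_0}|\F_t)$. Doob's inequality for the submartingale $(|M_t|-\lambda)_+$ gives $\PP(\sup_I|M|\ge\lambda+\eps)\le\mu$. By \eqref{eq:LXlemma}, $\PP(\sup_I|M-X|\ge\eps)\le QN^{-ph}$, where $Q=C'_{p,h}AT^{ph}\eps^{-p}$. Summing over the intervals,
\[
\PP(X^*\ge\lambda+2\eps)\le N\mu+QN^{1-ph}.
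\]
If $\mu=0$, let $N\to\infty$. Otherwise take $N=1+\lfloor(Q/\mu)^\theta\rfloor$. The right side is then at most $\mu+2Q^\theta\mu^{1-\theta}$.
\end{proof}

\subsection{Exact tail decay for the supremum}

\begin{thm}\label{thm:tail}
Fix $p>1$ and $0<h\le1$ with $ph>1$, positive numbers $T,A,\alpha,C_1$, and $C_2\ge1$. Let $\mathcal P(\lambda)$ be the supremum of $\PP(X^*\ge\lambda)$ over all filtered spaces and all continuous adapted processes satisfying \eqref{eq:cic} and \eqref{eq:marg}. Then, with implicit constants depending only on the fixed parameters,
\[
\mathcal P(\lambda)\asymp\lambda^{(\alpha-1)/h}\exp\left[-C_1\Big(1-\frac1{ph}\Big)\lambda^\alpha\right],\qquad\lambda\ge1.
\]
\end{thm}

\begin{proof}
For the upper bound we may assume that $\lambda$ is large. Apply Theorem \ref{thm:max} with $\eps=\lambda^{1-\alpha}$ at the level $\lambda-2\eps$. Since $(\lambda-2\eps)^\alpha\ge\lambda^\alpha-C$,
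\[
\mu\le\frac{C_2}{\eps}\int_{\lambda-2\eps}^\infty e^{-C_1y^\alpha}dy\le Ce^{-C_1\lambda^\alpha},
\]
and the bound follows.

For the lower bound put $\lambda_k=(k/C_1)^{1/\alpha}$, $\eps_k=\lambda_k-\lambda_{k-1}\asymp k^{1/\alpha-1}$ and $n=\lceil C_1\lambda^\alpha\rceil$. Let $U$ be uniform on $[0,T]$. Let $G$ be an independent event of probability $q=c\eps_n^{-1/h}e^{-n(1-\theta)}$, where $c>0$ is small and does not depend on $n$. With $w_k=Te^{-k}/(2q)$, $\F_t=\F$ and a unit vector $e_1$, set
\[
X_t=1_G\sum_{k=1}^n\eps_k\big(1-|t-U|/w_k\big)_+\,e_1.
\]
If $\lambda_{k-1}<y\le\lambda_k$, then $|X_t|\ge y$ implies $G\cap\{|t-U|<w_k\}$. This event has probability at most $e^{-k}\le e^{-C_1y^\alpha}$, so \eqref{eq:marg} holds. Between times $s$ and $t$ the $k$th term changes by at most $\eps_k(|t-s|/w_k)^h$, and it changes with probability at most $2e^{-k}$. As $h-1/p=h(1-\theta)>0$,
\[
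\|X_t-X_s\|_{L^p}\le C|t-s|^hq^h\sum_{k\le n}\eps_ke^{kh(1-\theta)}\le Cc^h|t-s|^h.
\]
So \eqref{eq:cic} holds for small $c$. Finally $X^*=\lambda_n\ge\lambda$ on $G$, and $q$ has the required order.
\end{proof}

\section{SDEs with singular drift}

Let $m$ be Lebesgue measure, $\mathsf B_R=\{|x|<R\}$ and $D_zv(x)=v(x+z)-v(x)$. We write $Mv$ for the Hardy--Littlewood maximal function of $|v|$ in space, and often omit the time variable.

\begin{defn}\label{def:flow}
A measurable map $X:\Omega\times\rd\to C([0,T];\rd)$ is an \emph{almost everywhere stochastic flow} for \eqref{eq:sde} if
\begin{description}
\item[(1)] each $X_t$ is $\F_t\otimes\mathcal B(\rd)$-measurable up to $\PP\times m$-null sets;
\item[(2)] for some constant $K$, almost surely $m\circ X_t(\omega,\cdot)^{-1}\le Km$ for all $t$;
\item[(3)] $\PP\times m$-almost everywhere, $X_t(x)=x+\int_0^tb(\tau,X_\tau(x))d\tau+B_t$ for all $t$.
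\end{description}
\end{defn}

This is the notion used in \cite{LX}, with adaptedness made explicit and with $K>1$ allowed.

\begin{defn}\label{def:adm}
A Borel vector field $b$ is \emph{admissible} if $\divg b\in L^1_tL^\infty$ and $b$ is a finite sum of fields $v$, each satisfying one of the following conditions:
\begin{description}
\item[(H1)] $v\in L^1_tW^{1,p}$ for some $1\le p<\infty$;
\item[(H2)] $v\in L^r_tL^p$ and $\|D_zv\|_{L^r_tL^p}=o(|z|^{2/r-1})$ as $z\to0$, for some $1<r\le2$ and $r\le p<\infty$.
\end{description}
\end{defn}

The exponents may differ between summands, and only the divergence of the sum is restricted. Under (H2), with $s=2/r-1$, we have
\begin{equation}\label{eq:modulus}
\|D_zv\|_{L^r_tL^p}\le\varpi(z)|z|^s,\qquad\varpi\text{ bounded on }\rd,\quad\lim_{z\to0}\varpi(z)=0.
\end{equation}
Put $\|g\|_\star=\int_0^T\|g(t)\|_{L^1+L^\infty}dt$. Then $\|g\|_\star\le\|g\|_{L^1_tL^p}$ for every $p\ge1$. If the one-time densities of a process $Y$ are bounded by $K\ge1$, then
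\begin{equation}\label{eq:occ}
\E\int_0^T|g(t,Y_t)|dt\le K\|g\|_\star.
\end{equation}

\subsection{A priori estimates}

Call a field \emph{regular} if it lies in $L^1_tC^k_b$ for every $k$. Let $\gamma(x)=c_d\exp(-\sqrt{1+|x|^2})$ be normalized as a probability density. On an extension of $\Omega$, let $\zeta$ and $\xi$ have density $\gamma$ and be independent of each other and of $\F$.

\begin{lem}\label{lem:log}
Let $u,\tilde u$ be regular, with
\[
\|u\|_\star+\|\tilde u\|_\star+\|\divg u\|_{L^1_tL^\infty}+\|\divg\tilde u\|_{L^1_tL^\infty}\le\Lambda.
\]
Suppose that $u=v+w+e$, where $w$ is regular and
\begin{equation}\label{eq:lusin}
|v(t,x)-v(t,y)|\le|x-y|\big(g(t,x)+g(t,y)\big).
\end{equation}
For $0<\delta\le1/2$, let $X,Y$ solve \eqref{eq:sde} with drifts $u,\tilde u$ and with $X_0=\zeta$, $Y_0=\zeta+\delta\xi$. Then for all $t\le T$,
\[
\E\log\Big(1+\frac{|X_t-Y_t|^2}{\delta^2}\Big)\le C\left[1+\|g\|_\star+\Big(\|(Mw)^2\|_\star\log\frac1\delta\Big)^{1/2}+\frac{\|e\|_\star+\|u-\tilde u\|_\star}{\delta}\right],
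\]
where $C$ depends only on $(d,T,\Lambda)$.
\end{lem}

\begin{proof}
By Liouville's formula, $X_t$ and $Y_t$ have densities bounded by $e^\Lambda\|\gamma\|_\infty$, so \eqref{eq:occ} applies to both. Put $Z=Y-X$. The density $f_t(x,z)$ of $(X_t,Z_t)$ solves
\[
\partial_tf+\divg_x\big(u(x)f\big)+\divg_z\big((\tilde u(x+z)-u(x))f\big)=\tfrac12\Delta_xf,\qquad f_0=\gamma(x)\delta^{-d}\gamma(z/\delta).
\]
We have $f_t=\E[(f_0\circ\Phi_t)\det\nabla\Phi_t]$, where $\Phi_t$ is the inverse of the smooth flow of $(X,Z)$. The functions $\Phi_t(x,z)-(x-B_t,z)$ and $\log\det\nabla\Phi_t$, and all their derivatives, have deterministic bounds. The derivatives of $\log f_0$ are bounded too. Hence $|\nabla^kf_t|\le C_kf_t$, and $f_t$ lies between two positive multiples of decaying exponentials of $|x|+|z|$, uniformly in $t$. These bounds depend on $u,\tilde u,\delta$. We use them only to justify differentiation under the integral and integration by parts.

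Let $H_t=\int f_t\log f_t$ and $I_t=\int|\nabla_xf_t|^2/f_t$. The equation gives
\[
H_T-H_0=-\frac12\int_0^TI_t\,dt-\E\int_0^T\big(\divg u(X_t)+\divg\tilde u(Y_t)\big)dt.
\]
Here $H_0=d\log\frac1\delta+2\int\gamma\log\gamma$. The entropy of $f_T$ relative to $\gamma\otimes\gamma$ is nonnegative, so $H_T\ge-C-\E|X_T|-\E|Z_T|\ge-C$ by \eqref{eq:occ}. Therefore
\begin{equation}\label{eq:fisher}
\int_0^TI_t\,dt\le C\log\frac1\delta.
\end{equation}

Let $\psi(z)=\log(1+|z|^2/\delta^2)$. Then $|\nabla\psi(z)|\le\min(2/|z|,1/\delta)$, $\E\psi(Z_0)\le C$, and
\[
\frac{d}{dt}\psi(Z_t)=\nabla\psi(Z_t)\cdot\big[D_{Z_t}v(X_t)+D_{Z_t}w(X_t)+D_{Z_t}e(X_t)+(\tilde u-u)(Y_t)\big].
\]
By \eqref{eq:lusin} and \eqref{eq:occ}, the terms without $w$ contribute at most $C\|g\|_\star+C\delta^{-1}(\|e\|_\star+\|u-\tilde u\|_\star)$ to $\E\psi(Z_t)$. For the remaining term define, when $z\ne0$,
\[
Q_i(x,z)=\frac1{m(\mathsf B_{|z|})}\int_{\mathsf B_{|z|}}\int_0^1\Big[a_iw(x+\sigma a)-(a_i-z_i)w\big(x+z+\sigma(a-z)\big)\Big]d\sigma\,da.
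\]
The fundamental theorem of calculus in $\sigma$ gives $\sum_i\partial_{x_i}Q_i=D_zw(x)$. Integrating first in $a$ gives $|Q_i|\le C|z|(Mw(x)+Mw(x+z))$. Since $\psi$ does not depend on $x$,
\begin{align*}
\E\big[\nabla\psi(Z_t)\cdot D_{Z_t}w(X_t)\big]&=-\sum_i\iint\nabla\psi(z)\cdot Q_i(x,z)\,\partial_{x_i}f_t\,dx\,dz\\
&\le C\Big(\E\big[(Mw)^2(X_t)+(Mw)^2(Y_t)\big]\Big)^{1/2}I_t^{1/2}.
\end{align*}
Integrate in time and use the Cauchy--Schwarz inequality, \eqref{eq:occ} and \eqref{eq:fisher}.
\end{proof}

It will be enough to make the right side $o(\log\frac1\delta)$, as in Jabin's treatment of $W^{1,1}$ fields \cite{Jab}. Fix a radial Schwartz function $\phi$ whose Fourier transform is real, equals $1$ on $\mathsf B_1$ and vanishes outside $\mathsf B_2$. Let $S_j$ be convolution with $2^{jd}\phi(2^j\cdot)$. Put $P_j=S_j-S_{j-1}$ and $\tilde P_j=S_{j+1}-S_{j-2}$, so that $\tilde P_jP_j=P_j$.

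\begin{lem}\label{lem:split}
Let $b$ be admissible. There are $\kappa>0$ and decompositions $b=v_N+w_N+e_N$, where $w_N$ is regular and $v_N$ satisfies \eqref{eq:lusin} with a function $g_N$, such that
\[
\|g_N\|_\star+\|(Mw_N)^2\|_\star=o(N),\qquad\|e_N\|_\star=O(2^{-\kappa N})\qquad\text{as }N\to\infty.
\]
\end{lem}

\begin{proof}
The conclusion is stable under finite sums, so consider one summand $v$ of $b$. Put $q=\max(p,2)$. By the maximal theorem, $\|(Mw)^2\|_\star\le C\|w\|_{L^2_tL^q}^2$ for any $w$. If $v$ satisfies (H2) with $r=2$, take $v_N=0$ and $w_N=S_kv$, with $k$ so large that $\|v-S_kv\|_\star\le2^{-N}$.

In the other cases $s=2/r-1>0$, where we set $r=1$ under (H1). We claim that
\[
\eps_j:=2^{js}\|P_jv\|_{L^r_tL^p}\to0.
\]
Under (H2) this follows from \eqref{eq:modulus} and dominated convergence, since the kernel of $P_j$ has mean zero. Under (H1) it follows from Bernstein's inequality $2^j\|P_jv\|_p\le C\|P_j\nabla v\|_p$, since $S_j\nabla v\to\nabla v$ in $L^1_tL^p$.

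For each $t$ we split $P_jv=a_j+c_j$ according to the size of $\nu=2^{-j}\|P_jv(t)\|_p$.
\begin{itemize}
\item If $\nu>1$, take $c_j=0$. Then $2^j\|a_j\|_p=4^j\nu\le4^j\nu^r$.
\item If $\nu\le1$ and $p\ge2$, take $a_j=0$. Then $\|c_j\|_q^2=4^j\nu^2\le4^j\nu^r$.
\item If $\nu\le1$ and $p<2$, take $a_j=P_jv\,1_{\{|P_jv|>2^j\}}$. Then $2^j\|a_j\|_1+\|c_j\|_2^2\le4^j\nu^p\le4^j\nu^r$.
\end{itemize}
Since $sr=2-r$, integration in time gives
\begin{equation}\label{eq:split}
2^j\|a_j\|_\star+\|c_j\|^2_{L^2_tL^q}\le\eps_j^r.
\end{equation}
Now set
\[
v_N=S_0v+\sum_{j=1}^N\tilde P_ja_j,\qquad w_N=\sum_{j=1}^N\tilde P_jc_j,\qquad e_N=\sum_{j>N}P_jv.
\]
Then $w_N$ is regular and $\|e_N\|_\star\le C2^{-sN}$. As $2\le q<\infty$, the dual Littlewood--Paley inequality and Minkowski's inequality give
\[
\|w_N\|_q^2\le C\Big\|\Big(\sum_{j\le N}|c_j|^2\Big)^{1/2}\Big\|_q^2\le C\sum_{j\le N}\|c_j\|_q^2.
\]
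Let $\Theta(x)=(1+|x|)^{-d-1}$ and $\Theta_j=2^{jd}\Theta(2^j\cdot)$. Every Schwartz function $k$ satisfies $|k(x)-k(y)|\le C|x-y|(\Theta(x)+\Theta(y))$, as one sees by treating $|x-y|\le1$ and $|x-y|>1$ separately. Hence $v_N$ satisfies \eqref{eq:lusin} with
\[
g_N=C\,\Theta*|v|+C\sum_{j=1}^N2^j\,\Theta_j*|a_j|.
\]
By \eqref{eq:split}, $\|g_N\|_\star+\|(Mw_N)^2\|_\star\le C+C\sum_{j\le N}\eps_j^r=o(N)$.
\end{proof}

\subsection{Existence and uniqueness of the flow}

Lemma \ref{lem:log} concerns regular drifts and will give existence. Uniqueness will come from the Fokker--Planck equation. We write its energy flux in terms of increments, as in the work of Constantin, E and Titi \cite{CET} and Duchon and Robert \cite{DR} on Onsager's conjecture; for the role of the $o$ condition there, see \cite{CCFS}. Here the flux is absorbed by the dissipation, so no regularity of the solution has to be assumed.

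\begin{lem}\label{lem:FP}
Let $b$ be admissible. Let $\rho$ be measurable on $[t_0,T]\times\rd$ with $\sup_t(\|\rho_t\|_1+\|\rho_t\|_\infty)<\infty$. Suppose that
\[
\langle\rho_t,\varphi\rangle=\int_{t_0}^t\langle\rho_\tau,\tfrac12\Delta\varphi+b\cdot\nabla\varphi\rangle d\tau
\]
for all $t$ and all Schwartz functions $\varphi$. Then $\rho_t=0$ for all $t$.
\end{lem}

\begin{proof}
Let $k$ be a centred Gaussian density, and write $k=k'*k'$ with $k'$ Gaussian. Since $b\rho\in L^1_tL^1$, the curve $t\mapsto k'*\rho_t$ is absolutely continuous in $L^2$. Using that $\nabla k$ is odd, we get
\begin{align*}
\frac d{dt}\langle\rho,k*\rho\rangle-\langle\rho,\Delta k*\rho\rangle&=\iint\nabla k(x-y)\cdot\big(b(x)-b(y)\big)\rho(x)\rho(y)\,dx\,dy\\
&=-\int(k*\divg b)\rho^2dx-\frac12\iint\nabla k(z)\cdot D_zb\,|D_z\rho|^2dx\,dz.
\end{align*}
The second line uses $2\rho(x)\rho(y)=\rho(x)^2+\rho(y)^2-(\rho(x)-\rho(y))^2$. By averaging, the identity extends to the kernel $k_\ell=\ell^{-d}k_1(\cdot/\ell)$ of $\int_0^1e^{\sigma\ell^2\Delta}d\sigma$. This is a positive definite probability density, $\int(1+|z|^3)|\nabla k_1|dz<\infty$, and $-\Delta k_\ell$ has symbol $\ell^{-2}(1-e^{-\ell^2|\eta|^2})$. With the unitary Fourier transform, put
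\begin{align*}
\mathcal D_\ell(t)&=\ell^{-2}\int_{t_0}^t\!\int(1-e^{-\ell^2|\eta|^2})|\hat\rho_\tau(\eta)|^2d\eta\,d\tau<\infty,\\
\Pi_\ell(b)&=\ell^{-1}\int|\nabla k_1(z)|\int_{t_0}^T\!\int|D_{\ell z}b|\,|D_{\ell z}\rho|^2dx\,d\tau\,dz.
\end{align*}
We obtain
\begin{equation}\label{eq:energy}
\langle\rho_t,k_\ell*\rho_t\rangle+\mathcal D_\ell(t)\le\int_{t_0}^t\|\divg b(\tau)\|_\infty\|\rho_\tau\|_2^2d\tau+\Pi_\ell(b).
\end{equation}
We claim that
\begin{equation}\label{eq:flux}
\Pi_\ell(b)\le o(1)\big(1+\mathcal D_\ell(T)\big)\qquad\text{as }\ell\to0.
\end{equation}
It suffices to check this for each summand $v$ of $b$. Constants may depend on $\rho$.

Under (H1), use $|D_{\ell z}v(x)|\le\ell|z|\int_0^1|\nabla v(x+\sigma\ell z)|d\sigma$ and cut $\nabla v$ at a height $R$. This gives
\[
\Pi_\ell(v)\le R\int|z||\nabla k_1(z)|\,\|D_{\ell z}\rho\|^2_{L^2_tL^2}dz+C\big\|\nabla v\,1_{\{|\nabla v|>R\}}\big\|_{L^1_tL^p}.
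\]
Letting $\ell\to0$ and then $R\to\infty$ shows that $\Pi_\ell(v)\to0$.

Under (H2) the conjugate exponents satisfy $p'\le r'<\infty$. As $\rho$ is bounded in $L^2\cap L^\infty$,
\[
\big\||D_{\ell z}\rho_\tau|^2\big\|_{p'}\le C\|D_{\ell z}\rho_\tau\|_2^{2/p'}\le C\|D_{\ell z}\rho_\tau\|_2^{2/r'}.
\]
Plancherel's theorem gives $\|D_{\ell z}\rho\|_{L^2_tL^2}^2\le C(1+|z|^2)\ell^2\mathcal D_\ell(T)$. By H\"older's inequality and \eqref{eq:modulus},
\[
\Pi_\ell(v)\le C\ell^{-1+s+2/r'}\mathcal D_\ell(T)^{1/r'}\int(1+|z|^3)|\nabla k_1(z)|\varpi(\ell z)dz.
\]
The exponent of $\ell$ is zero and the integral tends to zero. This proves \eqref{eq:flux}.

Taking $t=T$ in \eqref{eq:energy} now shows that $\mathcal D_\ell(T)$ stays bounded as $\ell\to0$. Hence $\Pi_\ell(b)\to0$. In the limit, \eqref{eq:energy} gives $\|\rho_t\|_2^2\le\int_{t_0}^t\|\divg b\|_\infty\|\rho_\tau\|_2^2d\tau$, and Gronwall's lemma applies.
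\end{proof}

\begin{thm}\label{thm:flow}
Let $d\ge1$ and let $b$ be admissible.
\begin{description}
\item[(i)] Equation \eqref{eq:sde} has an almost everywhere stochastic flow, unique up to $\PP\times m$-null sets. It has the form $X(x)=F(x,B)$ with $F$ Borel, and is adapted to the completed filtration of $B$. If $\divg b=0$, one can take $K=1$.
\item[(ii)] Every adapted solution $Y$ of \eqref{eq:sde}, on any filtered space, whose one-time densities are bounded uniformly on $[0,T]$ satisfies $Y=F(Y_0,B)$ almost surely.
\item[(iii)] If also $d\ge3$, $\divg b=0$ and \eqref{eq:LXint} holds, then $X\in L^k(\Omega\times\mathsf B_R;C([0,T];\rd))$ for all finite $k\ge1$ and $R>0$.
\end{description}
\end{thm}

\begin{proof}
Step 1: convergence of approximations. The fields $b_n=S_nb$ are regular, $\|b_n-b\|_\star\to0$, and $\|\divg b_n\|_\infty\le\|\phi\|_1\|\divg b\|_\infty$. Their flows $X^n(x)=F_n(x,B)$ satisfy Definition \ref{def:flow} with $K=\exp(\|\phi\|_1\|\divg b\|_{L^1_tL^\infty})$. Fix a large $N$ and put $\delta=2^{-\kappa N}$. Apply Lemma \ref{lem:log} with $\tilde u=b_{n'}$ and
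\[
u=b_n=v_N+w_N+(e_N+b_n-b).
\]
By Lemma \ref{lem:split} and Markov's inequality, for every $t$ and $\eps>0$,
\[
\limsup_{n,n'\to\infty}\PP\big(|X^n_t(\zeta)-X^{n'}_t(\zeta+\delta\xi)|>\eps\big)\le\frac{o(N)}{\log(1+\eps^24^{\kappa N})}.
\]
This includes the pairs with $n=n'$, and the right side tends to zero as $N\to\infty$. Comparing both $X^n_t(\zeta)$ and $X^{n'}_t(\zeta)$ with $X^{n'}_t(\zeta+\delta\xi)$, we see that $X^n_t(\zeta)$ is Cauchy in probability for every $t$.

For the solutions started at $\zeta$ and any $k$, \eqref{eq:occ} gives
\begin{equation}\label{eq:drifts}
\begin{split}
\E\int_0^T|b_n(X^n_t)-b_{n'}(X^{n'}_t)|dt\le{}&C\|b_n-b_k\|_\star+C\|b_{n'}-b_k\|_\star\\
&+\E\int_0^T|b_k(X^n_t)-b_k(X^{n'}_t)|dt.
\end{split}
\end{equation}
For fixed $k$ the last term tends to zero as $n,n'\to\infty$, by dominated convergence. Letting $k\to\infty$ afterwards, we find that $X^n$ is Cauchy in $L^1(\PP\times\gamma\,dx;C([0,T];\rd))$.

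Step 2: the limit is a flow. Choose a subsequence that converges almost everywhere. Let $F$ be the limit of $F_n$ along it where this limit exists, and zero elsewhere. Put $X(x)=F(x,B)$. Adaptedness passes to the limit. By Fatou's lemma, almost surely $\int\varphi(X_t(x))dx\le K\int\varphi\,dx$ for all $t$ and all nonnegative $\varphi\in C_c(\rd)$, which is (2). Hence \eqref{eq:drifts} remains valid with $(b,X)$ in place of $(b_{n'},X^{n'})$, and (3) follows.

Step 3: uniqueness. We prove uniqueness in law and then use the argument of Engelbert \cite{Eng} and Cherny \cite{Che}. Let $Y$ be as in (ii). Its initial value is independent of $B$ and has a bounded density. So $Y'=F(Y_0,B)$ is another adapted solution with bounded densities, and $Y'_0=Y_0$. Suppose that $Y$ and $Y'$ have the same joint law at times $0=t_0<\dots<t_k$. For bounded Borel $G$ and $t\ge t_k$, define $\rho_t$ by
\[
\langle\rho_t,\varphi\rangle=\E[G(Y_{t_0},\dots,Y_{t_k})\varphi(Y_t)]-\E[G(Y'_{t_0},\dots,Y'_{t_k})\varphi(Y'_t)].
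\]
Then $\rho$ is bounded in $L^1\cap L^\infty$ and $\rho_{t_k}=0$. By It\^o's formula, Lemma \ref{lem:FP} applies on $[t_k,T]$, so $\rho=0$. By induction, $Y$ and $Y'$ have the same law.

Let $\beta(y)_t=y_t-y_0-\int_0^tb(\tau,y_\tau)d\tau$ on paths $y$ for which the integral converges absolutely on $[0,T]$, and $\beta(y)=0$ otherwise. Then $\beta(Y)=\beta(Y')=B$. The identity $y=F(y_0,\beta(y))$ holds almost surely for $Y'$, hence also for $Y$. This proves (ii). If $\tilde X$ is another flow, then (ii) applied to $Y=\tilde X(\zeta)$ gives $\tilde X=X$ almost everywhere.

Step 4: moments. By \cite[Proposition 3.4]{LX}, if $d\ge3$ and a smooth divergence-free drift with bounded derivatives satisfies \eqref{eq:LXint}, then $\E\sup_t|X_t(x)-x|^k$ is bounded in terms of $k,d,l_0,q_0,T$ and the $L^{l_0}_tL^{q_0}$ norm of the drift. Apply this to mollifications of $b_n$ in time. Their norms are at most $\|\phi\|_1\|b\|_{L^{l_0}_tL^{q_0}}$, and their flows converge to $X^n$. Two applications of Fatou's lemma give (iii).
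\end{proof}

\subsection{Drifts without a flow}

We construct one drift concentrated in time and one concentrated in space. Both separate nearby points through a sequence of growing scales, an idea that goes back to Aizenman \cite{Aiz} and Depauw \cite{Dep}. Alternating shears were used to rule out strong solutions in \cite{HR}. The shears there are random. Ours are deterministic, and the randomness needed for separation comes from $B$.

The two examples have a common form. Take times $t_j\downarrow0$, put $\tau_j=t_{j-1}-t_j$, and let $i(j)\in\{1,2\}$ have the parity of $j$. Fix $\chi\in C_c^\infty(\rd)$ with $\chi=1$ on $\mathsf B_3$, and a large $j_0$ with $t_{j_0}\le T$. Given smooth functions $\Psi_j(y_1,y_2)$, put $\tilde\Psi_j(x)=\chi(x)\Psi_j(x_{i(j)},x_3)$ and
\[
b(t,\cdot)=\partial_{i(j)}\tilde\Psi_j\,e_{i(j-1)}-\partial_{i(j-1)}\tilde\Psi_j\,e_{i(j)},\qquad t_j<t\le t_{j-1},\quad j>j_0,
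\]
where $e_1,e_2$ are the first two coordinate vectors. Set $b=0$ at all other times. This field is compactly supported and divergence-free. On $\mathsf B_3$ it is the shear $g_j(x_{i(j)},x_3)e_{i(j-1)}$, where $g_j=\partial_{y_1}\Psi_j$. If the $\Psi_j$ do not depend on $y_2$, we drop $x_3$ and the construction also makes sense for $d=2$.

Suppose that a flow $X$ exists. From now on let $\zeta$ be uniform on $\mathsf B_1$, and let $\eta_n$ be random vectors with $|\eta_n|\le1/2$ that tend to zero uniformly. We take $\zeta,\eta_n,\F$ independent and add $\zeta,\eta_n$ to $\F_0$. Put
\[
Z_t=X_t(\zeta+\eta_n)-X_t(\zeta),\qquad z_j=Z^{i(j)}_{t_j}.
\]
Translations of a measurable function are continuous locally in measure. So for each fixed $J$,
\begin{equation}\label{eq:lusin2}
z_J\to0\quad\text{in probability as }n\to\infty.
\end{equation}
In each example either $\Psi_j$ does not depend on $y_2$, or $\eta_n^3=0$ and hence $Z^3=0$. Therefore, if both trajectories stay in $\mathsf B_3$ during $[t_j,t_{j-1}]$, then
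\begin{equation}\label{eq:step}
z_{j-1}=Z_{t_j}^{i(j-1)}+\int_0^{\tau_j}\big[g_j(W_t+(z_j,0))-g_j(W_t)\big]dt.
\end{equation}
Here $W_t$ consists of the coordinates $i(j)$ and $3$ of $X_{t_j}(\zeta)+B_{t_j+t}-B_{t_j}$. Given $\F_{t_j}$, it is a Brownian motion.

\begin{prop}\label{prop:time}
For $d\ge2$ there is a compactly supported divergence-free $b$ with $|b|\le Ct^{-1/2}$ and $|\nabla b|\le Ct^{-1}$ that has no almost everywhere stochastic flow. It satisfies $b\in L^r_tL^p$ and $\|D_zb\|_{L^r_tL^p}=O(|z|^{2/r-1})$ for all $1<r<2$ and $p\ge1$.
\end{prop}

\begin{proof}
Take $t_j=4^{-j}/3$, so that $\tau_j=4^{-j}$, and $\Psi_j(y)=-R\cos(2^jy_1)$, with $R$ to be chosen. The bounds on $b$ and $\nabla b$ are immediate. They give $\|D_zb(t)\|_p\le C\min(t^{-1/2},|z|/t)$, and the last assertion follows by integration.

Put $\varphi_j=2^{j-1}z_j$. By Brownian scaling, \eqref{eq:step} becomes
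\[
\varphi_{j-1}=a+\frac R2\,\Xi\sin\varphi_j,\qquad\Xi=\int_0^1\cos(\vartheta+\beta_t)dt,
\]
where $a,\vartheta$ are $\F_{t_j}$-measurable and $\beta$ is a standard real Brownian motion independent of $\F_{t_j}$. The diffusion $(\beta_t,\int_0^t\cos\beta,\int_0^t\sin\beta)$ has noise field $V_1=\partial_1$ and drift $V_0=\cos x_1\,\partial_2+\sin x_1\,\partial_3$. These fields are bounded with all derivatives, and $V_1$, $[V_1,V_0]$, $[V_1,[V_1,V_0]]$ span $\mathbb R^3$ everywhere. By H\"ormander's theorem in its probabilistic form \cite[Chapter 2]{Nua}, the law at time $1$ has a Schwartz density. Thus $\int_0^1e^{i\beta_t}dt$ has a bounded density on the unit disc. Its projection $\Xi$ then has a density on $[-1,1]$ that is bounded uniformly in $\vartheta$. Consequently, for deterministic $a,\vartheta$ and $c\ne0$,
\begin{equation}\label{eq:negmom}
\E|\sin(a+c\,\Xi)|^{-1/2}\le C\int_{-1}^1|\sin(a+cy)|^{-1/2}dy\le C_0(1+|c|^{-1/2}),
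\end{equation}
where $C_0$ is an absolute constant. Choose $R=8C_0^2$.

Suppose that a flow exists. Fix $J>j_0$ with $\int_0^{t_J}\|b\|_\infty dt\le1/2$. For $n>J$ let $\eta_n$ be uniform on $\mathsf B_{2^{-n}}$. For $j\ge J$, both trajectories stay in $\mathsf B_3$ up to time $t_j$ on the event $E_j=\{\sup_{t\le t_j}|B_t|\le1/2\}$. Put $u_j=\E[|\sin\varphi_j|^{-1/2}1_{E_j}]$. Since $E_{j-1}\subset E_j$, conditioning on $\F_{t_j}$ and using \eqref{eq:negmom} gives
\[
u_{j-1}\le C_0+\tfrac12u_j,\qquad J<j\le n.
\]
The vector $2^nZ_{t_n}$ has length at most $1+2^{n+1}\int_0^{t_n}\|b\|_\infty dt\le C$. Given $(\omega,\zeta)$, its density is at most $K/m(\mathsf B_1)$, by Definition \ref{def:flow}(2). So $u_n$, and hence $u_J$, is bounded independently of $n$. As $\PP(E_J)>0$, this contradicts \eqref{eq:lusin2}.
\end{proof}

\begin{prop}\label{prop:space}
For $d\ge3$ there is a compactly supported divergence-free $b$ that has no almost everywhere stochastic flow and belongs to $L^\infty_tW^{s,p}$ whenever $p\ge1$ and $0\le s<2/p-1$.
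\end{prop}

\begin{proof}
Put $\ell_j=2^{-j}$, $L_j=\tau_j=j^{-3}$ and $t_j=\sum_{i>j}\tau_i$. Take $j_0$ so large that $\ell_j\le L_j/4$ for $j\ge j_0$. Let $\Psi\in C_c^\infty(\mathbb R^2)$ vanish for $|y|\ge1/2$ and equal $y_1y_2$ for $|y|\le1/4$. Set
\[
\Psi_j(y)=j^5\sum_{k\in L_j\mathbb Z^2}\Psi\big(2^j(y-k)\big).
\]
For $t_j<t\le t_{j-1}$ we have $|b|\le Cj^52^j$ and $|\nabla b|\le Cj^54^j$, and the support of $b(t)$ has measure at most $Cj^64^{-j}$. Interpolation between $L^p$ and $W^{1,p}$ gives
\[
\|b(t)\|_{W^{s,p}}\le Cj^{11}2^{j(1+s-2/p)}.
\]
This proves the stated regularity. It also gives $\int_0^{t_j}\|b\|_1dt\le Cj^82^{-j}$.

Suppose that a flow exists. Take $\eta_n=\frac12L_ne_{i(n)}$ and put $G_j=\{\dist(z_j,L_j\mathbb Z)\ge\ell_j\}$. By Definition \ref{def:flow}(2), the integral of $|b|$ up to time $t_j$ along either trajectory has mean at most $Cj^82^{-j}$. This has two consequences. First,
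\[
\PP(G_n^c)\le\PP(|z_n-L_n/2|\ge L_n/4)\le Cn^{11}2^{-n}.
\]
Second, if $J$ is large, then for all $n>J$ the event $E$ that both trajectories stay in $\mathsf B_3$ up to time $t_J$ has probability at least $3/4$. We claim that
\begin{equation}\label{eq:claim}
\PP(E\cap G_j\cap G_{j-1}^c)\le Cj^{-2},\qquad J<j\le n.
\end{equation}
Granting this, $\PP(|z_J|\ge\ell_J)\ge\frac34-Cn^{11}2^{-n}-C/J$. For a large fixed $J$ this contradicts \eqref{eq:lusin2}.

To prove \eqref{eq:claim}, condition on $\F_{t_j}$ and assume that $G_j$ holds. We may extend $W$ to a planar Brownian motion on $[0,\infty)$. Let $\sigma$ be the first time at which $W$ is within $\ell_j/8$ of $L_j\mathbb Z^2$, and let $k$ be the lattice point approached. From any position, run $W$ until its distance to the initially nearest lattice point is at most $\ell_j/8$ or equals $2L_j$. This takes mean time at most $2L_j^2$, and the first outcome has probability at least $\log2/\log(16L_j/\ell_j)$. Repeating the trial gives $\E\sigma\le CjL_j^2$. Put $\eps=j^{-2}\ell_j^2\le\tau_j/2$. By the inequalities of Markov and Doob, outside an event of probability $Cj^{-2}$ we have
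\[
\sigma\le\tau_j/2,\qquad\sup_{\sigma\le t\le\sigma+\eps}|W_t-k|\le\ell_j/4.
\]

In that case, for $\sigma\le t\le\sigma+\eps$, the point $W_t+(z_j,0)$ is at distance at least $3\ell_j/4$ from the lattice, because $G_j$ holds. So the integrand in \eqref{eq:step} equals $-j^54^j(W^{(2)}_t-k_2)$ on this interval, where $W^{(2)}$ is the second coordinate of $W$. If $E$ also holds, then
\[
z_{j-1}=a-j^54^j\mathcal N,\qquad\mathcal N=\int_\sigma^{\sigma+\eps}W^{(2)}_tdt-\frac\eps2\big(W^{(2)}_\sigma+W^{(2)}_{\sigma+\eps}\big).
\]
Here $a$ can be defined on the whole probability space as a function of $\F_{t_j}$, of $\sigma$, of the path up to $\sigma$ and of the path from $\sigma+\eps$ on. The variable $\mathcal N$ is the integral of a Brownian bridge. By the strong Markov property it is independent of these data, and it is Gaussian with variance $\eps^3/12$. Thus $j^54^j\mathcal N$ has standard deviation $j^2\ell_j/\sqrt{12}$. Its density modulo $L_{j-1}$ is at most $L_{j-1}^{-1}+C(j^2\ell_j)^{-1}$. Hence $a-j^54^j\mathcal N$ lies within $\ell_{j-1}$ of $L_{j-1}\mathbb Z$ with probability at most $Cj^32^{-j}+Cj^{-2}$. This proves \eqref{eq:claim}.
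\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume \eqref{eq:threshold}. If $s=1$, then $b$ satisfies (H1). If $s<1$, put $r=2/(1+s)\in(1,2]$, so that $r\le\min(l,p)$. For $v\in W^{s,p}$ the ratio $|z|^{-s}\|D_zv\|_p$ is at most $C\|v\|_{W^{s,p}}$. It tends to zero as $z\to0$, by density of $C_c^\infty$. Dominated convergence in time gives (H2). In both cases Theorem \ref{thm:flow} applies.

If \eqref{eq:threshold} fails, then $s<2/l-1$ or $s<2/p-1$. In the first case use Proposition \ref{prop:time}, where $\|b(t)\|_{W^{s,p}}\le Ct^{-(1+s)/2}\in L^l(0,T)$. In the second case use Proposition \ref{prop:space}.
\end{proof}

\begin{rem*}
The first counterexample lies in $L^{3/2}_tL^\infty$ and the second in $L^\infty_tL^{7/4}$. Both satisfy \eqref{eq:LXint} when $d=3$. So in three dimensions, adding the integrability assumption of \cite{LX} does not lower the threshold \eqref{eq:threshold}.
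\end{rem*}

\end{document}
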